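# On the Dwell Time of the Update Order in the Generalized Alternating Direction Method of Multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized alternating direction method of multipliers (ADM) of Deng and Yin may solve its two subproblems in either order, but its convergence theory requires the order to stay fixed. We determine how far this requirement can be relaxed for proximal matrices $p\beta A^TA$ and $q\beta B^TB$. If the dual step size is $\gamma=1$ and $\min\{p,q\}=0$, it is enough to keep each order for two consecutive iterations. The method then converges on every convex problem with a KKT point and bounded iterates. For all other parameters in the Deng–Yin range, no fixed number of iterations is enough, even on strongly convex quadratic problems in the plane. We also give matching lower and upper bounds when the subproblems are exact, $f$ is strongly convex and smooth, $A$ has full row rank, and the penalty is tuned. For fixed $\gamma\ne1$ in $(0,(1+\sqrt5)/2)$ and condition number $\kappa\to\infty$, the number of iterations for which each order must be kept is
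$$\frac{\frac14\log\kappa-\log\log\kappa}{\log(1/|1-\gamma|)}+O(1).$$

**Key words.** alternating direction method of multipliers, update order, dwell time, linear convergence, lower bound

## 1. Introduction

Consider the problem
$$\min_{x,y}\ f(x)+g(y)\quad\text{s.t.}\quad Ax+By=b, \tag{1.1}$$
where $f$ and $g$ are closed proper convex functions on Euclidean spaces. Deng and Yin [1] proved global and linear convergence of a generalized ADM for (1.1). They point out that the choice of which subproblem goes first can affect the speed, and they stipulate that this choice stay fixed [1, §1.2]. Our goal is to find out how often it may be changed.

### 1.1. Background

For $\beta>0$, let
$$\mathcal L(x,y,\lambda)=f(x)+g(y)-\lambda^T(Ax+By-b)+\tfrac\beta2\|Ax+By-b\|^2 .$$

**Algorithm 1: Generalized ADM with a variable order.** Choose $x^0,y^0,\lambda^0$ and a *schedule* $o_1,o_2,\ldots\in\{x,y\}$. Iteration $k$ performs the following two updates, starting with block $o_k$ and always using the latest value $\tilde x$ or $\tilde y$ of the other block:
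$$x^k\in\arg\min_x\ \mathcal L(x,\tilde y,\lambda^{k-1})+\tfrac{p\beta}2\|A(x-x^{k-1})\|^2,$$
$$y^k\in\arg\min_y\ \mathcal L(\tilde x,y,\lambda^{k-1})+\tfrac{q\beta}2\|B(y-y^{k-1})\|^2 .$$
It then sets $\lambda^k=\lambda^{k-1}-\gamma\beta(Ax^k+By^k-b)$.

With $o_k\equiv y$, this is Algorithm 2 of [1] for $P=p\beta A^TA$ and $Q=q\beta B^TB$. The classic ADM has $\gamma=1$ and $p=q=0$.

It is known that the order cannot be arbitrary. Yan and Yin [2, §1] warn against mixing the two orders. The closest result is due to Wang, Yin and Zeng [3, §4.2], who give examples, one of them convex and nonsmooth, on which the classic ADM fails when the order alternates at every iteration. For random orders, [4, 5] prove convergence in expectation on linear systems and quadratic programs. These results do not say whether less frequent deterministic changes are safe.

The standard dwell-time argument for switched systems [6] gives a first answer under strong convexity. A change of order costs a constant factor in the Lyapunov function, and the linear rate must recover that factor before the next change. The tight fixed-order rate of the tuned classic ADM is $1-\Theta(\kappa^{-1/2})$ [7], so this argument asks for about $\sqrt\kappa$ iterations between changes. We show that the true requirement for exact subproblems is two iterations if $\gamma=1$, and logarithmic in $\kappa$ for the other step sizes below the golden ratio.

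Several ingredients are classical. Lemma 2.1 is the usual energy identity behind [1, Lemma 2.1]. Estimate (3.4) is Glowinski's golden-ratio argument [8]. Applying the energy identity to differences of iterates, as in Lemma 3.1, follows He and Yuan [9]. The mechanism of our examples is parametric resonance [10].

### 1.2. Schedules and assumptions

A *run* is a maximal sequence of consecutive iterations with the same order. Let $1\le m\le N$. An *$(m,N)$-schedule* is one in which, after the first run, every run has length at least $m$, and at least one of any two consecutive runs has length at least $N$. An $(N,N)$-schedule is said to have *dwell time* $N$.

The following assumptions hold throughout.

**Assumption 1.** Problem (1.1) has a KKT point $(x^*,y^*,\lambda^*)$, and the subproblems have solutions.

**Assumption 2.** $0<\gamma<2$, $q\ge0$, and either $p\ge0$ or $(2-\gamma)p>\gamma-1$.

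Assumption 2 covers the step-size conditions of [1, Theorem 2.2] for our $P$ and $Q$, including indefinite $P$.

For linear rates we use the first scenario of [1]. We say that the problem has *modulus* $\varepsilon\in(0,1]$ if $f$ is $\nu_f$-strongly convex, $\nabla f$ is $L_f$-Lipschitz, and
$$\min\Big\{\frac{\nu_f}{\beta\|A\|^2},\ \frac{\beta\lambda_{\min}(AA^T)}{L_f}\Big\}\ge\varepsilon .$$
The *tuned* penalty is the $\beta$ that maximizes the left side. It gives $\varepsilon=\kappa^{-1/2}$, where $\kappa=L_f\|A\|^2/(\nu_f\lambda_{\min}(AA^T))$.

### 1.3. Summary of results

Put $\sigma=1-\gamma$ and $\varphi=(1+\sqrt5)/2$, with the convention $0^0=1$.

**Table 1.1.** Least dwell time that guarantees convergence.

| parameters | convex problems | modulus $\varepsilon\to0$ |
|---|---|---|
| $\gamma=1$, $pq=0$ | $2$ (bounded iterates assumed) | $2$ |
| $p=q=0$, $\gamma\in(0,\varphi)\setminus\{1\}$ | none exists | $\dfrac{\frac12\log\frac1\varepsilon-\log\log\frac1\varepsilon}{\log(1/\lvert\sigma\rvert)}+O(1)$ |
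| all others in Assumption 2 | none exists | not bounded |

The formula comes from a more general threshold. Let $p=q=0$ and $\gamma<\varphi$. There are constants $c,C>0$, depending only on $\gamma$, with the following properties.

- If $N\ge C\max\{1,|\sigma|^{m-1}\varepsilon^{-1/2}\}$, every $(m,N)$-schedule converges linearly on every problem of modulus $\varepsilon$ (Theorem 3.3).
- If $N\le c|\sigma|^{m-1}\varepsilon^{-1/2}$, some periodic $(m,N)$-schedule diverges exponentially on such a problem (Theorem 4.3).

### 1.4. Notation and organization

We use the scaled errors
$$u^k=\sqrt\beta A(x^k-x^*),\qquad v^k=\sqrt\beta B(y^k-y^*),\qquad w^k=(\lambda^k-\lambda^*)/\sqrt\beta,$$
and set $r^k=u^k+v^k$ and $e_k=\|u^k\|^2+\|v^k\|^2+\|w^k\|^2$. For any sequence, $\Delta z^k=z^k-z^{k-1}$. Positive constants $c,C$, and those in $O(\cdot)$, depend only on $(\gamma,p,q)$ and may change from line to line.

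Section 2 proves convergence with dwell time two. Section 3 treats general step sizes. Section 4 constructs the divergent examples, and Section 5 concludes.

## 2. Global convergence with dwell time two

### 2.1. Basic relations

Let $q=0$ and $p\ge0$. We have $w^k=w^{k-1}-\gamma r^k$. With $\hat w^k=w^{k-1}-r^k$, define
$$\begin{array}{llll}
o_k=x:& s^k=\hat w^k+\Delta v^k-p\Delta u^k,& t^k=\hat w^k,& d^k=r^k-\Delta v^k,\\[2pt]
o_k=y:& s^k=\hat w^k-p\Delta u^k,& t^k=\hat w^k+\Delta u^k,& d^k=r^k-\Delta u^k.
\end{array}\tag{2.1}$$
Thus $d^k$ is the constraint residual after the first update of iteration $k$. The optimality conditions of the subproblems are
$$A^T(\lambda^*+\sqrt\beta s^k)\in\partial f(x^k),\qquad B^T(\lambda^*+\sqrt\beta t^k)\in\partial g(y^k). \tag{2.2}$$

Let $S_k=\langle s^k,u^k\rangle$, $F_k=f(x^k)-f(x^*)-\langle A^T\lambda^*,x^k-x^*\rangle$, and $F_k^*=S_k-F_k$. Define $T_k=\langle t^k,v^k\rangle$, $G_k$ and $G_k^*$ in the same way from $g$. The subgradient inequalities between $x^k$ and $x^*$, and between $y^k$ and $y^*$, give
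$$0\le F_k^*\le S_k,\qquad 0\le G_k^*\le T_k. \tag{2.3}$$
For $j,k\ge1$, the inequality $F_j\ge F_k+\langle s^k,u^j-u^k\rangle$ and its analogue for $g$ can be written as
$$\langle s^k-s^j,u^j\rangle\le F_k^*-F_j^*,\qquad \langle t^k-t^j,v^j\rangle\le G_k^*-G_j^*. \tag{2.4}$$
In particular, $\langle s^k-s^j,u^k-u^j\rangle\ge0$ and $\langle t^k-t^j,v^k-v^j\rangle\ge0$. We refer to these two inequalities as monotonicity.

If the problem has modulus $\varepsilon$, strong convexity gives $S_k\ge\varepsilon\|u^k\|^2$, and cocoercivity of $\nabla f$ gives $S_k\ge\varepsilon\|s^k\|^2$. Hence, for all vectors $v,w$,
$$\varepsilon\big(\|u^k\|^2+\|v\|^2+\|w\|^2\big)\le5\big(S_k+\|u^k+v\|^2+\|s^k-w\|^2\big). \tag{2.5}$$

Each order has its own energy:
$$E_k^x=\|v^k\|^2+p\|u^k\|^2+\tfrac1\gamma\|w^k\|^2,\qquad E_k^y=(1+p)\|u^k\|^2+\tfrac1\gamma\|w^k\|^2 .$$

**Lemma 2.1.** *For $k\ge1$,*
$$E_{k-1}^{o_k}-E_k^{o_k}=D_k:=2(S_k+T_k)+\|d^k\|^2+p\|\Delta u^k\|^2+\sigma\|r^k\|^2 .$$

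*Proof.* If $o_k=x$, then (2.1) gives
$$S_k+T_k=\langle\hat w^k,r^k\rangle+\langle\Delta v^k,r^k-v^k\rangle-p\langle\Delta u^k,u^k\rangle.$$
If $o_k=y$, the middle term is $\langle\Delta u^k,r^k-u^k\rangle$ instead. Now substitute
$$2\langle\hat w^k,r^k\rangle=\tfrac1\gamma(\|w^{k-1}\|^2-\|w^k\|^2)-(1+\sigma)\|r^k\|^2$$
and $2\langle\Delta z^k,z^k\rangle=\|z^k\|^2-\|z^{k-1}\|^2+\|\Delta z^k\|^2$ for $z=u,v$. □

### 2.2. Convergence analysis

Let $\gamma=1$, so that $\hat w^k=w^k$ and $D_k\ge0$. Call $k$ *terminal* if $o_{k+1}\ne o_k$. At a terminal index the relevant energy jumps by $\pm(\|u^k\|^2-\|v^k\|^2)$. This jump is of first order in $r^k$, so the squared residuals in $D_k$ cannot absorb it. After two iterations in the same order, however, $r^k$ is a combination of differences of subgradients, and (2.4) applies.

Put $\alpha=p/(1+p)$ and $\vartheta=\max\{\alpha,\frac12\}<1$.

**Lemma 2.2.** *If $k$ is terminal and $o_{k-1}=o_k$, then*
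$$E_k^{o_{k+1}}\le E_{k-1}^{o_k}+\vartheta D_{k-1}-D_k',$$
*where*
$$D'_k=\begin{cases}2S_k+\|\Delta v^k\|^2+p\|\Delta u^k\|^2,&o_k=x,\\ 2T_k+(1+p)\|\Delta u^k\|^2,&o_k=y.\end{cases}$$

*Proof.* Let $o_k=x$. Then $-r^k=\Delta t^k$, so (2.3) and (2.4) give
$$E_k^y-E_k^x=\|d^k\|^2-\|\Delta v^k\|^2-2\langle r^k,v^{k-1}\rangle\le\|d^k\|^2-\|\Delta v^k\|^2+2T_k .$$
The claim follows from Lemma 2.1.

Let $o_k=y$. Now
$$E_k^x-E_k^y=\|d^k\|^2-\|\Delta u^k\|^2-2\langle r^k,u^{k-1}\rangle .$$
By (2.1), $w^j=(1-\alpha)s^j+\alpha t^j$ for $j=k-1,k$. Also $u^{k-1}=d^k-v^k$ and $\Delta t^k=-d^k-\Delta u^{k-1}$. Therefore
$$\begin{aligned}
-\langle r^k,u^{k-1}\rangle&=(1-\alpha)\langle\Delta s^k,u^{k-1}\rangle-\alpha\langle\Delta t^k,v^k\rangle+\alpha\langle\Delta t^k,d^k\rangle\\
&\le S_k+\alpha T_{k-1}+\tfrac\alpha4\|\Delta u^{k-1}\|^2 .
\end{aligned}$$
Since $\alpha\le p$, twice the sum of the last two terms is at most $\vartheta D_{k-1}$. Apply Lemma 2.1 again. □

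**Theorem 2.3.** *Let $\gamma=1$ and $pq=0$, and let the schedule have dwell time two.*

1. *If $\{(x^k,y^k)\}$ is bounded, then $e_k\to0$ for some KKT point. Boundedness is automatic if $A$ and $B$ have full column rank.*
2. *If the problem has modulus $\varepsilon$, then $e_k\le C\exp(-c\varepsilon k)\,e_0$.*

*Proof.* By exchanging the blocks we may assume $q=0$, provided that in part 2 we allow (2.5) to hold for either block. Lemma 2.1 and $r^1=-\Delta w^1$ give $e_1\le Ce_0$. We may therefore discard a first run of length one and assume that all runs have length at least two.

Set $\Phi_k=E_k^{o_{k+1}}$ if $k=0$ or $k$ is terminal, and $\Phi_k=E_k^{o_{k+1}}+\vartheta D_k$ otherwise. Lemmas 2.1 and 2.2 give
$$\Phi_{k-1}-\Phi_k\ge\begin{cases}D_k',&k\text{ terminal},\\(1-\vartheta)D_k,&\text{otherwise}.\end{cases}\tag{2.6}$$
Thus $\Phi_k$ is nonincreasing. It bounds $\|w^k\|^2$ and one of $\|u^k\|^2,\|v^k\|^2$. Since $r^k=-\Delta w^k$, it follows that $e_k\le C\Phi_{k-1}$. This proves the assertion about full column rank.

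Let $k\ge2$ be nonterminal, and consider the state in the middle of iteration $k$:
$$(\bar u,\bar s,\bar v,\bar t)=\begin{cases}(u^k,s^k,v^{k-1},t^{k-1}),&o_k=x,\\(u^{k-1},s^{k-1},v^k,t^k),&o_k=y.\end{cases}$$
Define its residual by
$$\Gamma_k=\langle\bar s,\bar u\rangle+\langle\bar t,\bar v\rangle+\|\bar u+\bar v\|^2+\|\bar s-w^{k-1}\|^2+\|\bar t-w^{k-1}\|^2+p\|\Delta u^k\|^2.$$

We have $\bar u+\bar v=d^k$. For the block just updated, the difference from $w^{k-1}$ is $-d^k-p\Delta u^k$ or $-d^k$. These terms, that block's inner product, and $p\|\Delta u^k\|^2$ are bounded by $CD_k$.

For the other block there are two cases. If $o_{k-1}=o_k$, the difference from $w^{k-1}$ is $0$ or $-p\Delta u^{k-1}$, and the block's terms are bounded by $CD_{k-1}$. If $k-1$ is terminal, the difference is $\Delta u^{k-1}$ or $\Delta v^{k-1}-p\Delta u^{k-1}$, and the terms are bounded by $CD'_{k-1}$. Using (2.6) and $\Phi_k\le E_{k-1}^{o_k}$, we obtain
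$$\Gamma_k\le C(\Phi_{k-2}-\Phi_k),\qquad \Phi_k\le C\big(\|\bar u\|^2+\|\bar v\|^2+\|w^{k-1}\|^2+\Gamma_k\big). \tag{2.7}$$

For part 1, (2.7) shows that $\Gamma_k\to0$ along the nonterminal indices. Take a subsequence along which the mid-iteration primal points and $\lambda^{k-1}$ converge. By (2.2) and closedness of the subdifferential graphs, the limit is a KKT point. Take it as $(x^*,y^*,\lambda^*)$. Then (2.7) gives $\Phi_k\to0$ along the subsequence, and hence along the whole sequence.

For part 2, (2.5) and (2.7) give $(1+c\varepsilon)\Phi_k\le\Phi_{k-2}$ for nonterminal $k\ge2$. One of any two consecutive indices is nonterminal, so $(1+c\varepsilon)\Phi_{j+3}\le\Phi_j$ for all $j$. □

## 3. Global linear convergence for general step sizes

In this section $p=q=0$ and $0<\gamma<\varphi$. We first control the residual within a run, then bound the cost of ending a run, and finally sum over the runs. The two lemmas are symmetric in the blocks, so we prove them for $x$-first iterations.

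Define $R_k=\|r^k-d^k\|^2+\gamma\|r^k\|^2$. For every schedule and $k\ge1$,
$$e_k+R_k\le Ce_{k-1},\qquad R_{k+1}\le CR_k. \tag{3.1}$$
To see this, note that $\langle z,z'\rangle\ge0$ implies $\|z\|\le\|z+z'\|$. If $o_k=x$, apply this to $u^k+s^k=w^{k-1}-v^{k-1}$ and $v^k+t^k=w^{k-1}-u^k$ to get the first bound. If $o_{k+1}=x$, apply it to
$$\Delta u^{k+1}+\Delta s^{k+1}=w^k-s^k-r^k,\qquad \Delta v^{k+1}+\Delta t^{k+1}=w^k-t^k-r^k-\Delta u^{k+1}.$$
This gives the second bound, because $\|w^k-s^k\|^2+\|w^k-t^k\|^2\le CR_k$ in either order. The $y$-first cases are symmetric.

For a problem of modulus $\varepsilon$, (2.5) gives
$$\varepsilon e_k\le C(S_k+R_k). \tag{3.2}$$

### 3.1. Estimates for one run

**Lemma 3.1.** *If iterations $1,\dots,n$ have the same order, then $R_k\le CR_j$ for $1\le j\le k\le n$.*

*Proof.* Write $\dot z^k=\Delta z^k$ for vectors, and put $\dot S_k=\langle\dot s^k,\dot u^k\rangle\ge0$ and $\dot T_k=\langle\dot t^k,\dot v^k\rangle\ge0$. The proof of Lemma 2.1 uses only linear relations, which the differences also satisfy. Their energy is $\|\dot v^k\|^2+\|\dot w^k\|^2/\gamma=R_k$. So for $k\ge2$,
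$$R_{k-1}-R_k=2(\dot S_k+\dot T_k)+\|\dot d^k\|^2+\sigma\|\dot r^k\|^2 . \tag{3.3}$$
This proves the lemma for $\gamma\le1$.

Let $1<\gamma<\varphi$ and $a=1/(1+\gamma)$. Then $2a<1$, $a\gamma^2<1$ and $0<-2a\sigma<\frac12$. For $k\ge2$ set
$$H_k=R_k+\dot S_k+\dot T_k+\sigma\|\dot r^k\|^2+a\|\dot d^k\|^2.$$
For $k\ge3$, monotonicity between iterates $k-2$ and $k$ gives
$$2(\dot S_k+\dot S_{k-1})\ge\langle\Delta\dot s^k,\Delta\dot u^k\rangle=\langle\dot d^{k-1}-\dot d^k-\gamma\dot r^{k-1},\ \dot d^k-\dot r^{k-1}\rangle .$$
Here we used $s^k=w^{k-1}-d^k$ and $\Delta u^k=d^k-r^{k-1}$. Together with (3.3), this yields
$$\begin{aligned}
H_{k-1}-H_k&\ge-2a\sigma\langle\Delta\dot s^k,\Delta\dot u^k\rangle+(1-a)\|\dot d^k\|^2+a\|\dot d^{k-1}\|^2+\sigma\|\dot r^{k-1}\|^2\\
&=a\|\dot d^{k-1}-\sigma(\dot d^k-\dot r^{k-1})\|^2+(1-a\gamma^2)\|\dot d^k\|^2\ \ge0 .
\end{aligned}$$

To bound $H_k$ below, drop the index $k$ and use
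$$\dot S+\dot T=\langle\dot w,\dot r\rangle+\gamma\|\dot r\|^2-\langle\dot r,\dot v\rangle-\langle\dot d,\dot u\rangle .$$
Replace $\dot S+\dot T$ in $H$ by the smaller quantity $2a(\dot S+\dot T)$, and use $\|\dot d\|^2-2\langle\dot d,\dot u\rangle\ge-\|\dot r-\dot v\|^2$. We obtain
$$H\ge(1-a)\|\dot v\|^2+\tfrac1\gamma\|\dot w\|^2+2a\langle\dot w,\dot r\rangle+a\gamma(2-\gamma)\|\dot r\|^2\ge\Big(1-\frac a{2-\gamma}\Big)R .$$
The last coefficient is positive because $\gamma<\varphi$.

Finally, $H_{j+1}$ is a quadratic form in $r^j,d^j,r^{j+1},d^{j+1}$, so $H_{j+1}\le CR_j$ by (3.1). For $k>j$ we conclude that $R_k\le CH_k\le CH_{j+1}\le CR_j$. □

**Lemma 3.2.** *Suppose that iterations $1,\dots,n$ have order $o$, and let $o'$ be the other order. Put $\mathcal D=\sum_{k=1}^{n-1}(S_k+T_k+R_k)$. Then:*

1. $E_n^o\le E_0^o-c\mathcal D+CR_1$, *and* $e_n+R_n\le Ce_0$;
2. $E_n^{o'}\le E_0^o-c\mathcal D+CR_1+C|\sigma|^{n-1}\sqrt{R_1e_n}$.

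*Proof.* For $2\le k\le n$ we have $r^k=\sigma r^{k-1}-\Delta t^k$. Since $\langle\Delta t^k,\Delta v^k\rangle\ge0$,
$$\|d^k\|^2+\sigma\|r^k\|^2\ge(1+\sigma)\|r^k\|^2-\sigma^2\|r^{k-1}\|^2+\|\Delta v^k-\sigma r^{k-1}\|^2 .$$
We have $1+\sigma-\sigma^2=1+\gamma-\gamma^2>0$. Summing Lemma 2.1 therefore gives
$$E_n^x\le E_0^x-2\sum_{k=1}^n(S_k+T_k)-c\sum_{k=1}^nR_k+CR_1. \tag{3.4}$$
Part 1 follows from (3.4), (3.1) and $e_n\le C(E_n^x+R_n)$.

For part 2, use
$$E_n^y-E_n^x=\|r^n\|^2-2\langle r^n,v^n\rangle,\qquad -r^n=\sum_{k=2}^n\sigma^{n-k}\Delta t^k-\sigma^{n-1}r^1 .$$
The case $n=1$ is immediate, so let $n\ge2$. By (2.4), $G_k^*-G_{k-1}^*$ lies between $\langle\Delta t^k,v^{k-1}\rangle$ and $\langle\Delta t^k,v^k\rangle$. Lemma 3.1 bounds $\|\Delta t^k\|^2$ and all $\|\Delta v^i\|^2$ by $CR_1$. Hence
$$|\langle\Delta t^k,v^n\rangle-(G_k^*-G_{k-1}^*)|\le C(n-k+1)R_1 .$$
With the weights $|\sigma|^{n-k}$, these errors sum to at most $CR_1$. Next,
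$$\sum_{k=2}^n\sigma^{n-k}(G_k^*-G_{k-1}^*)=G_n^*-\gamma\sum_{k=2}^{n-1}\sigma^{n-k-1}G_k^*-\sigma^{n-2}G_1^* .$$
For $k<n$, the coefficient of $G_k^*$ is positive only if $\sigma<0$ and the exponent is odd. It is thus at most $\vartheta_1:=\max\{0,\gamma(\gamma-1)\}<1$. By (2.3),
$$E_n^y-E_n^x\le2T_n+2\vartheta_1\sum_{k<n}T_k+CR_1+C|\sigma|^{n-1}\sqrt{R_1e_n}.$$
Add this to (3.4). □

### 3.2. The linear rate

**Theorem 3.3.** *Let $p=q=0$ and $0<\gamma<\varphi$. There is $C_0=C_0(\gamma)$ with the following property. If the problem has modulus $\varepsilon$ and*
$$N\ge C_0\max\{1,\ |\sigma|^{m-1}\varepsilon^{-1/2}\},$$
*then every $(m,N)$-schedule satisfies $e_k\le C\exp(-c\varepsilon k)\,e_0$.*

*Proof.* Stop the algorithm at an arbitrary iteration $n$, and number the runs up to that point. Apply part 2 of Lemma 3.2 to every run but the last, and part 1 to the last. The energies telescope:
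$$E_n^{o_n}+c\sum_i\mathcal D_i\le E_0^{o_1}+\sum_i\mathcal E_i, \tag{3.5}$$
where $\mathcal E_i$ collects the error terms of run $i$.

In the first three runs, $e_k+R_k\le Ce_0$ by Lemma 3.2. Thus $\mathcal E_i\le Ce_0$ for $i\le3$.

For $i\ge4$, some run $i'\in\{i-2,i-1\}$ has length at least $N$. It contains an index $j$ with $S_j+R_j\le\mathcal D_{i'}/(N-1)$. Apply (3.2) at $j$. Then propagate the bounds across at most three runs, using (3.1), Lemma 3.1 and part 1 of Lemma 3.2. This gives
$$R_k\le\frac{C\mathcal D_{i'}}N,\qquad e_k\le\frac{C\mathcal D_{i'}}{N\varepsilon}\qquad\text{for all }k\text{ in run }i. \tag{3.6}$$
Consequently
$$\mathcal E_i\le\frac CN\big(1+|\sigma|^{m-1}\varepsilon^{-1/2}\big)\mathcal D_{i'} .$$
Each $i'$ is used at most twice. For $C_0$ large, these terms are absorbed by the left side of (3.5), and
$$E_n^{o_n}+\sum_i\mathcal D_i\le Ce_0 .$$

By (3.6) and the bound for the first three runs, $R_n\le Ce_0$, and hence $e_n\le Ce_0$. We also get $\sum_{k\le n}e_k\le Ce_0/\varepsilon$, by using the same bounds at the last index of each run and (3.2) at all other indices.

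Every tail of an $(m,N)$-schedule is an $(m,N)$-schedule. So $e_n\le Ce_k$ for all $k\le n$, which gives $ne_n\le Ce_0/\varepsilon$. Applied to tails, this shows that the error is halved every $\lceil2C/\varepsilon\rceil$ iterations. □

## 4. Divergent examples and lower bounds

We now allow all parameters in Assumption 2. We take $\beta=1$; for another $\beta$, multiply $f$ and $g$ by $\beta$.

For small $\theta>0$, let $\mathbf a=(\cos\theta,\sin\theta)$ and $\mathbf a'=(-\sin\theta,\cos\theta)$. Consider
$$\min_{x,y\in\mathbb R^2}\ \frac{\theta^2}2\big(\langle\mathbf a,x\rangle^2+y_1^2\big)+\frac1{2\theta^2}\big(\langle\mathbf a',x\rangle^2+y_2^2\big)\quad\text{s.t.}\quad x+y=0. \tag{4.1}$$
This problem belongs to all four scenarios of [1, Table 1.1]. It has modulus $\theta^2$, the penalty $\beta=1$ is tuned, and the only KKT point is $0$.

### 4.1. Slow and fast variables

The iteration splits into a slow rotation and a fast stable part. To describe them, put
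$$h=1+p+q,\qquad \chi=\frac h{(1+p)(1+q)},\qquad K=\begin{pmatrix}1-\chi&\chi\\-\gamma(1-\chi)&1-\gamma\chi\end{pmatrix},\qquad \rho_m=\frac{(K^m)_{12}}h .$$
If $p\ge0$, then $\chi\le1$. If $p<0$, then $\chi\le1/(1+p)<2-\gamma$. In both cases $0<(2+\gamma)\chi<4$. Since $\det K=1-\chi$ and $\operatorname{tr}K=2-\chi-\gamma\chi$, we have $|\det K|<1$ and $|\operatorname{tr}K|<1+\det K$. Thus $K$ has spectral radius below one. Fix a norm on $\mathbb R^4$ and $\tau\in[\frac12,1)$ such that $\mathcal K=\operatorname{diag}(K,0,0)$ has norm at most $\tau$.

Write $x=\xi\mathbf a+\xi'\mathbf a'$, $y=(\eta,\eta')$ and $\lambda=(\mu,\ell)$. In this section $r$ denotes the scalar $\xi+\eta$. Set
$$\zeta^x=\frac{p\xi-(1+q)\eta}h,\qquad \zeta^y=\zeta^x+\frac rh .$$
During an iteration of order $o$ we use the coordinates
$$X=(r,\mu,\xi',\eta')\in\mathbb R^4,\qquad Z=\zeta^o+\frac{i\ell}{\sqrt{\gamma h}}\in\mathbb C .$$
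A change of order from $x$ to $y$ adds $r/h$ to $Z$, and the opposite change subtracts it.

**Lemma 4.1.** *Let $\omega=\theta\sqrt{\gamma/h}$, $X^x=(0,-q/h,0,0)$ and $X^y=(0,-(q+1)/h,0,0)$. Up to errors $O(\theta\|X\|+\theta^2|Z|)$, one iteration of order $o$ on (4.1) is*
$$X^+=\mathcal KX+\theta\ell\,(I-\mathcal K)X^o,\qquad Z^+=\exp(-i\omega)Z .$$

*Proof.* Write $\doteq$ for equality up to such errors. In the optimality conditions, the new values of $\xi'$ and $\eta'$ have coefficients $\theta^{-2}+O(1)$, so both values are $\doteq0$. The remaining equations are
$$\xi^++\tilde\eta+p(\xi^+-\xi)\doteq\mu+\theta\ell,\qquad \tilde\xi+\eta^++q(\eta^+-\eta)\doteq\mu,$$
$$\mu^+\doteq\mu-\gamma r^+,\qquad \ell^+\doteq\ell-\gamma\theta\xi^+ .$$
Here $(\tilde\xi,\tilde\eta)=(\xi^+,\eta)$ if $o=x$, and $(\tilde\xi,\tilde\eta)=(\xi,\eta^+)$ if $o=y$. Solving the first two equations gives
$$r^+\doteq(1-\chi)r+\chi\mu+\chi\theta\ell\,(q+\iota)/h,$$
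with $\iota=0$ for $o=x$ and $\iota=1$ for $o=y$. This yields the formula for $X^+$.

Subtracting the same two equations gives $(\zeta^o)^+\doteq\zeta^o+\theta\ell/h$. Since $\xi^+=\zeta^o+O(\|X\|+\theta|Z|)$, we also have $\ell^+\doteq\ell-\gamma\theta\zeta^o$. Hence $Z^+\doteq(1-i\omega)Z$. □

### 4.2. Resonance

Let $U$ be a block of $M+m$ iterations of order $y$. Let $V$ be a block of $M$ iterations of order $y$ followed by $m$ of order $x$. We say that a periodic schedule *diverges exponentially* on (4.1) if the iteration matrix of one period has spectral radius above one. The iterates then grow exponentially from every initial point outside a proper subspace.

**Lemma 4.2.** *There is $c_0=c_0(\gamma,p,q)>0$ such that, whenever*
$$\tau^M+(M+m)\theta\le c_0|\rho_m|, \tag{4.2}$$
*some periodic concatenation of $U$ and $V$ diverges exponentially on (4.1).*

*Proof.* Put $n=M+m$. The $\rho_m$ are bounded, so for small $c_0$, (4.2) forces $n$ to be large and $n\theta$ to be small. Start from $X=0$ and $Z=1$.

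*Step 1: the fast variables.* For every schedule, $\|X\|\le C_1\theta|Z|$ at all times, for a suitable constant $C_1$. Indeed, suppose this holds before an iteration. Lemma 4.1 gives
$$\|X^+\|\le(\tau C_1+C+CC_1\theta)\,\theta|Z| .$$
The new value of $|Z|$, after a possible change of order, is at least $(1-C(1+C_1)\theta)|Z|$. The bound therefore persists if we first choose $C_1$ large and then $\theta$ small. In particular, each iteration changes $Z$ by $O(\theta|Z|)$.

Define a bounded sequence $\hat X$, starting from $0$, by $\hat X^+=\mathcal K\hat X+(I-\mathcal K)X^o$. Then $Y=X-\theta\ell\hat X$ satisfies $\|Y^+\|\le\tau\|Y\|+C\theta^2|Z|$. The same induction gives $\|Y\|\le C\theta^2|Z|$. If $\hat r$ is the first entry of $\hat X$, it follows that
$$r/h=\omega\hat r\operatorname{Im}Z+O(\theta^2|Z|).$$

Let $\psi=\arg Z$, followed continuously. Each iteration adds $-i\omega+O(\theta^2)$ to $\log Z$. Each change of order adds
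$$\pm\,\omega\hat r\sin\psi\,\exp(-i\psi)+O(\theta^2), \tag{4.3}$$
with the plus sign for a change from $x$ to $y$.

*Step 2: one block.* After the first $M$ iterations of $V$ we have $\hat X=X^y+O(\tau^M)$, so $\hat r=O(\tau^M)$. At the end of $V$,
$$\hat X=X^x+\mathcal K^m(X^y-X^x)+O(\tau^M),$$
so $\hat r=-\rho_m+O(\tau^M)$. Count the change back to order $y$ as part of $V$. Within a block, $\psi$ moves by $O(n\theta)$. By (4.3), a block starting at angle $\psi$ changes $\log|Z|$ by
$$O(n\theta^2)\ \text{ for }U,\qquad -\tfrac12\omega\rho_m\sin2\psi+O(\theta\tau^M+n\theta^2)\ \text{ for }V .$$
Either block decreases $\psi$ by $n\omega+O(\theta+n\theta^2)$, which lies in $[n\omega/2,\,2n\omega]$.

*Step 3: growth.* Choose $V$ when $\rho_m\sin2\psi<0$, and $U$ otherwise. One full turn of $\psi$ takes at most $C/(n\theta)$ blocks. At least $c/(n\theta)$ of them start with $-\rho_m\sin2\psi\ge|\rho_m|/2$. Each turn therefore increases $\log|Z|$ by at least
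$$\frac{c|\rho_m|-C(\tau^M+n\theta)}n .$$
This is positive if $c_0$ is small. So the orbit grows exponentially, and the iteration matrices of $U$ and $V$ have joint spectral radius above one.

The Berger–Wang theorem [11] states that, for a finite set of matrices,
$$\lim_j\max_\Pi\|\Pi\|^{1/j}=\limsup_j\max_\Pi\operatorname{spr}(\Pi)^{1/j},$$
where $\Pi$ ranges over products of length $j$ and $\operatorname{spr}$ is the spectral radius. Hence some finite product of our two matrices has spectral radius above one. Repeat that product periodically. □

**Theorem 4.3.** *In each of the following cases, a periodic schedule of the stated kind diverges exponentially on (4.1).*

1. *If $\gamma\ne1$ or $pq\ne0$: a schedule with any prescribed dwell time $N$, for every sufficiently small $\theta$.*
2. *For any parameters: a $(1,N)$-schedule with any prescribed $N$, for every sufficiently small $\theta$.*
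3. *If $p=q=0$ and $1\le m\le N\le c|\sigma|^{m-1}\varepsilon^{-1/2}$, where $c=c(\gamma)>0$: an $(m,N)$-schedule, for $\theta=\sqrt\varepsilon$.*

*Proof.* In any concatenation of $U$ and $V$, the runs of order $x$ have length $m$, and those of order $y$ have length at least $M$.

For part 1, the trace and determinant of $K$ both vanish only if $\chi=\gamma=1$, that is, only if $pq=0$ and $\gamma=1$. We have $\rho_1=\chi/h\ne0$ and
$$\rho_{m+1}=(\operatorname{tr}K)\rho_m-(\det K)\rho_{m-1}.$$
If $\det K\ne0$, no two consecutive terms vanish. If $\det K=0$, then $\rho_m=(\operatorname{tr}K)^{m-1}\rho_1\ne0$. Choose $m\ge N$ with $\rho_m\ne0$, and then $M\ge N$ with $\tau^M\le c_0|\rho_m|/2$. Now (4.2) holds for all small $\theta$.

Part 2 follows in the same way with $m=1$.

For part 3, $\rho_m=\sigma^{m-1}$. Choose an integer $J\ge1$ with $\tau^J\le c_0/2$ and, if $\sigma\ne0$, also $\tau^J\le|\sigma|$. If $\sigma=0$, the hypothesis forces $m=1$. With $M=JN$ we obtain
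$$\tau^M\le\tfrac12c_0|\rho_m|,\qquad (M+m)\theta\le(J+1)c|\rho_m| .$$
So (4.2) holds if $c\le c_0/(2J+2)$. □

### 4.3. Explicit formulas for the dwell time

Theorem 2.3 and parts 1 and 2 of Theorem 4.3 give every entry of Table 1.1 except the formula, which we now derive.

**Corollary 4.4.** *Let $p=q=0$, fix $\gamma\in(0,\varphi)$, and let $\varepsilon\to0$.*

1. *If $\gamma\ne1$, the least dwell time that guarantees $e_k\to0$ on all problems of modulus $\varepsilon$ is*
$$\frac{\frac12\log(1/\varepsilon)-\log\log(1/\varepsilon)}{\log(1/|1-\gamma|)}+O(1).$$
2. *If $\gamma=1$, the least $N$ for which all $(1,N)$-schedules give $e_k\to0$ on these problems is $\Theta(\varepsilon^{-1/2})$.*

*Proof.* Take $m=N$ in Theorems 3.3 and 4.3. For large $N$, the condition $N|\sigma|^{1-N}\ge C_0\varepsilon^{-1/2}$ is sufficient. The condition $N|\sigma|^{1-N}>c\varepsilon^{-1/2}$ is necessary. The least dwell time therefore satisfies
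$$N\log(1/|\sigma|)+\log N=\tfrac12\log(1/\varepsilon)+O(1),$$
which gives part 1. For part 2, take $m=1$ in the same theorems. □

With the tuned penalty, $\varepsilon=\kappa^{-1/2}$, and part 1 becomes the formula in the abstract. For the classic ADM, part 2 says that reversals lasting one iteration must be spaced on the order of $\kappa^{1/4}$ iterations apart to be safe in the worst case. By Theorem 2.3, reversals lasting two iterations need only be two iterations apart.

## 5. Conclusions

For proximal matrices $p\beta A^TA$ and $q\beta B^TB$ under Assumption 2, the fixed-order requirement of [1] can be replaced by a problem-independent dwell time exactly when $\gamma=1$ and $pq=0$. The least such dwell time is two. For exact subproblems and the other step sizes below the golden ratio, the dwell time needed on problems of modulus $\varepsilon$ is logarithmic in $1/\varepsilon$, and we have determined it up to an additive constant depending on $\gamma$.

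We have not proved matching upper bounds for the last row of Table 1.1, and our convergence theorems do not cover arbitrary proximal matrices.
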